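# Fair Cost-Sharing for Vehicle-Pooling beyond Pairs: Asymptotically Tight Social Optimality Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When commuters choose their own ride-sharing partners, the rule for splitting the fare determines which groups form. Chau, Shen and Zhou showed that, for rides shared by at most two commuters, a stable outcome costs at most $3/2$ times the social optimum under equal, egalitarian, proportional and segment-based cost-sharing. We extend this theorem to groups of at most $K$ commuters, for every $K\ge2$, with asymptotically matching lower bounds. Our setting is a directed road network with time windows, in which each group takes a cheapest ride that never runs empty. Equal cost-sharing is known to have worst-case ratio $H_K=1+\frac12+\dots+\frac1K$. We prove that the ratio is $\ln K+1-o(1)$ for proportional, $\Theta(\log^2K\log\log K)$ for segment-based, and $\sqrt{2K}-\Theta(1)$ for egalitarian cost-sharing. The last result improves an $O(\sqrt K\log K)$ bound and disproves a later claim of $O(\log K)$. We also show that the Talmud rule, which agrees with egalitarian cost-sharing on pairs, has ratio exactly $H_K$. This is the best possible for mechanisms that treat equal commuters equally.

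## I. Introduction

Taxis, vans and shuttles usually have room for more than two passengers, and much of the benefit of vehicle-pooling comes from filling these seats. In a decentralized service, a group forms only if its members find it worthwhile. Each commuter looks at her own share of the fare, so the cost-sharing mechanism decides how much of the potential benefit is realized.

For pairs, the choice among the usual mechanisms makes no difference in the worst case. Chau, Shen and Zhou [1] bounded the cost of a stable outcome by $3/2$ times the optimum for each of four fair mechanisms. This constant cannot be lowered for any of them (Proposition 1). We show that the four mechanisms behave very differently once larger groups are allowed.

The study has three ingredients.

### A. Fair Cost-Sharing Mechanisms

A fare can be split equally, so as to equalize savings (egalitarian), in proportion to standalone costs, or segment by segment among those on board. We consider these four mechanisms for groups of at most $K$ commuters. We add a fifth, the Talmud rule [4], which is a second extension of egalitarian cost-sharing from pairs to groups.

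### B. Stable Assignments

Commuters travel in a directed road network with time windows. Each group takes a cheapest ride that serves its members and never runs empty. An assignment to groups is *stable* if no group could form and strictly lower the payment of every member. A stable assignment may fail to exist under segment-based cost-sharing, and our bounds apply to those that do exist. Under the other four mechanisms there always is one.

### C. Social Optimality

Let $\rho_K$ be the worst-case ratio of the cost of a stable assignment to the optimum. Table I lists our results. Our upper bounds give $3/2$ at $K=2$, so they contain the bounds of [1].

**Table I.** Worst-case social optimality ratios.

| Mechanism | Earlier results for general $K$ | This paper |
|---|---|---|
| Equal | $H_K$ [2] | (baseline) |
| Egalitarian | $O(\sqrt K\log K)$ [2]; $O(\log K)$ claimed in [3] | between $\sqrt{2K}-\frac32$ and $\sqrt{2K+\frac14}-\frac12$ |
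| Talmud | none known to us | exactly $H_K$ |
| Proportional | at most $\log K+2$ [2] | $H_K$ for $K\le6$; $\ln K+1-o(1)$ as $K\to\infty$ |
| Segment-based | at most $K$; $\Theta(\log K)$ under extra conditions [2] | $\Theta(\log^2K\log\log K)$ |

The egalitarian and segment-based lower bounds hold on instances with a unique stable assignment. Hence they cannot be avoided by a better matching procedure.

*Outline:* Sec. II reviews earlier work. Secs. III–IV define the model and the mechanisms. Sec. V gives the bounds, and Sec. VI shows how to find a stable assignment. The longer proofs are in the appendix.

## II. Related Work

The closest work beyond pairs is that of Chau and Elbassioni [2]. They study groups of at most $K$ participants with an arbitrary monotone cost function, and call $\rho_K$ the strong price of anarchy. Our grid instances adapt the row-and-column pattern of their tight example for equal cost-sharing.

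Chau, Elbassioni and Zhou [3, Theorem 2] state an $O(\log K)$ bound for egalitarian cost-sharing with monotone costs. Theorem 1 below gives a counterexample, which is also valid in their model. For segment-based cost-sharing, [2] obtains a logarithmic bound under sufficient conditions and lists taxi sharing among the applications. Theorem 4 shows that no logarithmic bound holds for all ride-sharing instances as defined here. The reason is that the cheapest ride of a subgroup may be very different from that of the whole group.

The Talmud rule is due to Aumann and Maschler [4]. It is one of the parametric rules of Young [5], whose representation we use under the name of tariffs. The existence of stable outcomes under rules of this kind was studied by Pycia [6] and by Gallo and Inarra [7]. Our contribution for this rule is its exact ratio. Fielbaum et al. [8] pursue a different goal in ride-pooling: they design payments that make the optimum an equilibrium under weaker notions of stability. Our upper bound for segment-based cost-sharing borrows the recursive cutting idea of Seymour [9].

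## III. Model and Notations

A road network is a finite directed graph. Each segment has a nonnegative cost and a positive travel time. Each commuter $i\in\mathcal N$ has a source $v_i^{\rm s}$, a different destination $v_i^{\rm d}$, and a time window $[t_i^{\rm s},t_i^{\rm d}]$. A *group* is a nonempty set of at most $K$ commuters, where $K\ge2$.

### A. Sharable Rides

**Definition 1 (Sharable Group).** A *ride* for a group $S$ is a timed walk, together with a pick-up and a later drop-off for every member, such that:

1. each member is picked up at her source and dropped off at her destination, within her time window;
2. some member is on board during every traversal of a segment.

A group is *sharable* if it has a ride.

For pairs, these are the hitchhiking and combined rides of [1], with coinciding stops allowed. The cost of a ride is the total cost of its traversals. For each sharable $S$, fix a cheapest ride $r(S)$ and denote its cost by $c(S)$. Every commuter can travel alone, at a standalone cost $c_i\triangleq c(\{i\})>0$.

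**Lemma 1.** *Let $G$ be sharable and $\varnothing\ne S\subseteq G$. Then $S$ can be partitioned into sharable groups whose total cost is at most the cost of those traversals of $r(G)$ that carry a member of $S$. In particular, this total is at most $c(G)$, and $c_i\le c(G)$ for $i\in G$.*

*Proof.* Split these traversals into maximal consecutive runs. Each member of $S$ travels within a single run. Each run, with its original timing, is a ride for the members of $S$ who travel in it. ∎

### B. Assignments for Ride-Sharing

**Definition 2 (Social Optimum).** An *assignment* $\mathcal M$ is a partition of $\mathcal N$ into sharable groups. Its social cost is $c(\mathcal M)\triangleq\sum_{S\in\mathcal M}c(S)$. A *social optimum* $\mathcal M^*$ is an assignment of least social cost.

## IV. Decentralized Ride-Sharing Mechanisms

### A. Fair Cost-Sharing Mechanisms

A mechanism specifies, for every sharable $S$, payments $p_i(S)$ with $\sum_{i\in S}p_i(S)=c(S)$. Four of our mechanisms are described by a family of vectors $f=(f_i)_{i\in\mathcal N}$, called *tariffs*. A group $S$ selects a tariff with $\sum_{i\in S}f_i=c(S)$ and pays $p_i(S)=f_i$.

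1. **(Equal, eq):** $f_i=\lambda$, with $\lambda\ge0$.
2. **(Egalitarian, ega):** $f_i=c_i-\mu$, with $\mu\in\mathbb R$.
3. **(Proportional, pp):** $f_i=\lambda c_i$, with $\lambda\ge0$.
4. **(Talmud, tal):** $f_i=\min\{c_i/2,\lambda\}$ with $\lambda\ge0$, or $f_i=c_i-\min\{c_i/2,\mu\}$ with $\mu\in\mathbb R$.

A suitable tariff exists by continuity. Within each family, any two tariffs are comparable coordinatewise, so the payments are unique. The last mechanism depends on the route.

5. **(Segment-based, sb):** the cost of each traversal in $r(S)$ is divided equally among the members on board.

For pairs, mechanisms 1, 2, 3 and 5 are those of [1]. The saving $w=c_i+c_j-c(\{i,j\})$ of a pair is at most $\min\{c_i,c_j\}$. Taking $\mu=w/2$ shows that the Talmud and egalitarian payments coincide on pairs.

We call a mechanism *symmetric* if it splits the fare equally whenever all members have the same standalone cost and are all on board on every traversal of positive cost. All five mechanisms are symmetric.

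**Example:** Two commuters travel along a road of cost $10$, and a third joins them on a stretch of cost $2$. The third commuter pays $10/3$ (eq), $-2$ (ega), $10/11$ (pp), $1$ (tal) or $2/3$ (sb). The other two split the remainder equally.

### B. Stable Ride-Sharing Assignment

**Definition 3 (Stable Assignment).** Let $q_i$ be the payment of $i$ in an assignment $\hat{\mathcal M}$. A sharable group $S$ *blocks* if $p_i(S)<q_i$ for all $i\in S$. The assignment is *stable* if no group blocks.

**Definition 4 (Social Optimality Ratio).** For a given mechanism, $\rho_K$ is the supremum of $c(\hat{\mathcal M})/c(\mathcal M^*)$ over all instances and all their stable assignments $\hat{\mathcal M}$.

## V. Bounds on Social Optimality Ratio

In all upper bounds, $q_i$ denotes the payments in a stable assignment, and $q(S)\triangleq\sum_{i\in S}q_i$. Singletons do not block, so $q_i\le c_i$. Since $c(\hat{\mathcal M})=\sum_{G\in\mathcal M^*}q(G)$, it suffices to bound $q(G)/c(G)$ for every sharable $G$. We scale costs so that $c(G)=1$, and hence $c_i\le1$ for $i\in G$.

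**Lemma 2.** *Consider one of the four tariff mechanisms and a tariff $f$. If $S\subseteq G$ and $q_i>f_i$ for all $i\in S$, then $\sum_{i\in S}f_i\le1$.*

*Proof.* Otherwise, Lemma 1 gives a sharable $T\subseteq S$ with $\sum_{i\in T}f_i>c(T)$. The tariff selected by $T$ is comparable with $f$ and has a smaller sum on $T$. Thus $p_i(T)\le f_i<q_i$ for all $i\in T$, and $T$ blocks. ∎

Most of our lower bounds use the following *grid instance*. Its parameters $a_t,\pi_t$, for $t=1,\dots,K$, satisfy
$$0<a_t\le1,\qquad a_t/K\le\pi_t\le a_t. \tag{1}$$
Take two copies of the grid $\{1,\dots,K\}^2$, each with zero-cost segments that increase one coordinate by one. Commuter $(j,t)$, in row $j$ and column $t$, travels from node $(j,t)$ of the first copy to node $(j,t)'$ of the second. Time windows are wide enough to be irrelevant. The copies are joined by one-way bridges:

- $(j,K)\to(j,1)'$ of cost $1$, for each row $j$;
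- $(K,t)\to(1,t)'$ of cost $K\pi_t$, for each column $t$;
- $(j,t)\to(j,t)'$ of cost $a_t$, for each commuter.

Every ride crosses exactly one bridge, say $u\to w'$, and can serve $(j,t)$ only if $w\le(j,t)\le u$ coordinatewise. Hence the sharable groups are the subsets of rows and of columns. A commuter in column $t$ has standalone cost $a_t$. A group of two or more costs $1$ within a row and $K\pi_t$ within column $t$.

**Lemma 3.** *Consider a symmetric mechanism. Suppose that in every row group of two or more commuters, the member with the largest column index $t$ pays at least $\pi_t$. Then the columns form a stable assignment, and $\rho_K\ge\sum_t\pi_t$. If these payments strictly exceed $\pi_t$, and $a_t>\pi_t$ for all $t$, then no other assignment is stable.*

*Proof.* In the column assignment, each member of column $t$ pays $\pi_t$. She pays at least as much alone or in a smaller column group, and no row group blocks by assumption. The columns cost $K\sum_t\pi_t$ in total, whereas the rows cost $K$.

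For uniqueness, take any other assignment, and let $t$ be the last column that is not one of its groups. Each member of column $t$ is alone, in a smaller column group, or in a row group where she has the largest index. In each case she pays more than $\pi_t$, so column $t$ blocks. ∎

As a baseline, we record the road-network form of a result of [2].

**Proposition 1.** *Every symmetric mechanism has $\rho_K\ge H_K$, and $\rho_K^{\rm eq}=H_K$.*

*Proof.* Apply Lemma 3 with $a_t=1$ and $\pi_t=1/t$. Under equal cost-sharing, Lemma 2 shows that the $t$-th largest payment in $G$ is at most $1/t$. ∎

**Theorem 1.** *For egalitarian cost-sharing and every $K\ge2$,*
$$\sqrt{2K}-\frac32\ \le\ \rho_K^{\rm ega}\ \le\ \min_{m\in\{1,2,\dots\}}\Big(\frac Km+\frac{m-1}2\Big)\ \le\ \sqrt{2K+\frac14}-\frac12 .$$
*The lower bound holds on an instance with a unique stable assignment.*

*Proof.* *Upper bound.* Number the members of $G$ as $1,\dots,n$ so that the savings $u_t=c_t-q_t\ge0$ are nondecreasing. Fix $m$, and let $W_t=\{\max\{1,t-m+1\},\dots,t\}$. For $\mu>u_t$, every $j\in W_t$ has $q_j>c_j-\mu$. Apply Lemma 2 and let $\mu\downarrow u_t$ to obtain
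$$\sum_{j\in W_t}c_j-1\le|W_t|\,u_t\le m\,u_t .$$
Member $j$ belongs to $\min\{m,n-j+1\}$ of the sets $W_t$. Summing over $t$ and using $c_j\le1$ gives
$$q(G)=\sum_jc_j-\sum_tu_t\le\frac nm+\sum_jc_j\Big(1-\frac{\min\{m,n-j+1\}}m\Big)\le\frac Km+\frac{m-1}2 .$$

The right side is linear in $K$. It equals the concave function $\sqrt{2K+1/4}-1/2$ at $K=m(m-1)/2$ and at $K=m(m+1)/2$. Choosing $m$ so that $K$ lies between these two values proves the last inequality.

*Lower bound.* Let
$$z=1+\sqrt{2K-2},\qquad \pi=\frac{2z-1}{z^2},\qquad a_t=\pi+\frac{2(t-1)}{z^2}.$$
Then $\pi=a_1<\dots<a_K=1$. Consider a row group whose columns form a set $T$ of size $k\ge2$, and let $t=\max T$. The member in column $t$ pays
$$\frac1k+\frac1k\sum_{s\in T}(a_t-a_s)\ \ge\ \frac1k+\frac{k-1}{z^2}\ \ge\ \frac2z-\frac1{z^2}=\pi .$$
Since $K=(z^2-2z+3)/2$ and $\sqrt{2K}-\sqrt{2K-2}\le2/z$,
$$K\pi=\sqrt{2K-2}-\frac32+\frac4z-\frac3{2z^2}>\sqrt{2K}-\frac32 .$$
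Also, $2<z\le K+\frac12$ gives $K\pi>3K/(2z)>1$. Choose $\pi'<\pi$ with $K\pi'>\max\{1,\sqrt{2K}-\frac32\}$, and set $\pi_t=\pi'$ for all $t$. Then (1) and the strict conditions of Lemma 3 hold. ∎

The square-root loss disappears if egalitarian cost-sharing is extended from pairs by the Talmud rule.

**Theorem 2.** *For Talmud cost-sharing and every $K\ge2$, $\rho_K^{\rm tal}=H_K$.*

**Theorem 3.** *For proportional cost-sharing, $\rho_K^{\rm pp}=H_K$ if $2\le K\le6$, and $\rho_K^{\rm pp}>H_K$ if $K\ge7$. Moreover,*
$$1+\ln K-O\big(K^{-1/2}\log K\big)\le\rho_K^{\rm pp}\le1+\ln K .$$

**Theorem 4.** *For segment-based cost-sharing, $\rho_K^{\rm sb}\le(K+1)/2$ for every $K\ge2$, and $\rho_K^{\rm sb}=\Theta(\log^2K\log\log K)$ as $K\to\infty$. The lower bound holds on instances with a unique stable assignment, however ties between cheapest rides are broken.*

Theorems 2–4 are proved in the appendix.

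**Remark (monotone costs):** Theorems 1–3 also hold in the model of [2], [3], where every group has a cost and costs are monotone under inclusion. The upper bounds use the road network only through the last sentence of Lemma 1, which is immediate in that model. In a grid instance, give all non-sharable groups one common, sufficiently large cost. The resulting cost function is monotone and has the same stable assignments. Thus Theorem 1 disproves [3, Theorem 2].

**Remark (pairs):** The proofs in [1] use the assertion that both members of a stable pair pay no more than they do in the optimum. Stability does not imply this, as the segment-based example in [1] shows. Our proofs do not use it, and they confirm all four bounds of $3/2$.

## VI. Stable Assignment Algorithm

For completeness, we recall the standard greedy construction (cf. [2], [6], [7]). Fix the tariff selected by each sharable group. Among the sharable groups of unassigned commuters, choose one whose tariff is lowest and add it to the assignment. Repeat until everyone is assigned.

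**Proposition 2.** *Under equal, egalitarian, proportional and Talmud cost-sharing, this procedure returns a stable assignment.*

*Proof.* Let $S$ be sharable, and let $T$ be the first chosen group that meets $S$. When $T$ was chosen, $S$ was still available. Hence $p_i(T)\le p_i(S)$ for $i\in S\cap T$, and $S$ does not block. ∎

## VII. Conclusion

The common ratio $3/2$ for pairs gives way to four different behaviours for larger groups. Among symmetric mechanisms, equal and Talmud cost-sharing are optimal for every $K$, and proportional cost-sharing is optimal exactly when $K\le6$. Segment-based cost-sharing loses a further factor of order $\log K\log\log K$, and the egalitarian ratio grows like $\sqrt{2K}$.

These are worst-case results. Our lower bounds use one-way and zero-cost segments, and the segment-based one also uses time windows. We leave open whether the ratios are smaller on undirected or planar networks.

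## Appendix

### A. Talmud Cost-Sharing

*Proof of Theorem 2.* Proposition 1 gives the lower bound. For the upper bound, let $b_i=c_i/2\le\frac12$ for $i\in G$, and define
$$B=\{i\in G:q_i>b_i\},\qquad \beta=\sum_{i\in B}b_i,\qquad A(\lambda)=|\{i\in G\setminus B:q_i>\lambda\}| .$$
Talmud payments are nonnegative, so $q(G\setminus B)=\int_0^{1/2}A(\lambda)\,d\lambda$. Lemma 2, applied to the tariff $\min\{b_i,\lambda\}$, gives
$$\lambda A(\lambda)+\sum_{i\in B}\min\{b_i,\lambda\}\le1. \tag{2}$$
Let $R(\lambda)=\min\{K,\lfloor1/\lambda\rfloor\}$, and note that
$$\int_0^{1/2}(R(\lambda)-1)\,d\lambda=\sum_{k=2}^K\frac1k=H_K-1. \tag{3}$$

*Case 1: $\beta<\frac12$.* By (2), $A(\lambda)\le R(\lambda)$ for all $\lambda>0$. If $0<\lambda\le\beta$, then $B$ is nonempty and the sum in (2) is at least $\lambda$, so $A(\lambda)\le R(\lambda)-1$. Since $q(B)\le2\beta$, (3) gives
$$q(G)\le2\beta+(H_K-1)+(\tfrac12-\beta)<H_K .$$

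*Case 2: $\beta\ge\frac12$.* For $i\in B$, the saving $u_i=c_i-q_i$ lies in $[0,b_i)$. Let $u^*=\max_{i\in B}u_i$. For $\mu>u^*$, every $i\in B$ has $q_i>c_i-\min\{b_i,\mu\}$. Apply Lemma 2 and let $\mu\downarrow u^*$ to obtain
$$\sum_{i\in B}c_i\le1+\sum_{i\in B}\min\{b_i,u^*\}.$$
Let $h\in B$ maximize $b_h$, and let $A'(\lambda)=|\{i\in B\setminus\{h\}:b_i>\lambda\}|$. Since $\min\{b_h,u^*\}\le u^*$,
$$q(B)\le\sum_{i\in B}c_i-u^*\le1+\sum_{i\in B\setminus\{h\}}b_i=1+\int_0^{1/2}A'(\lambda)\,d\lambda . \tag{4}$$

For $0<\lambda\le\frac12$, the sum in (2) is at least $\lambda(A'(\lambda)+1)$. Indeed, if $b_h>\lambda$, then $h$ supplies the extra term $\lambda$. Otherwise $A'(\lambda)=0$, and the sum equals $\beta\ge\lambda$.

Hence $A(\lambda)+A'(\lambda)+1\le1/\lambda$. This integer is also at most $K$, because neither count includes $h$. By (3) and (4),
$$q(G)\le1+\int_0^{1/2}\big(A(\lambda)+A'(\lambda)\big)\,d\lambda\le H_K .\qquad∎$$

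### B. Proportional Cost-Sharing

*Proof of Theorem 3.* *Upper bound.* Number the members of $G$ as $1,\dots,n$ so that $q_t/c_t$ is nonincreasing, and let $s_t=c_1+\dots+c_t$. Apply Lemma 2 to $\{1,\dots,t\}$ and let $\lambda\uparrow q_t/c_t$. Together with $q_t\le c_t$, this gives $q_t\le c_t/\max\{1,s_t\}$.

If $s_n\le1$, then $q(G)\le1$. Otherwise, let $k\ge2$ be the first index with $s_k>1$. Then
$$q_1+\dots+q_k\le s_{k-1}+1-\frac{s_{k-1}}{s_k}\le2-\frac1{s_k}.$$
Write the sequence $1,s_k,\dots,s_n$ as $\sigma_0,\dots,\sigma_{K-1}$, repeating its last term if necessary. Its increments lie in $[0,1]$, and
$$q(G)\le1+\sum_{j=1}^{K-1}\Big(1-\frac{\sigma_{j-1}}{\sigma_j}\Big)\le1+\ln\sigma_{K-1}\le1+\ln K . \tag{5}$$

*The case $K\le6$.* We claim that, for $m\le5$, any sequence starting at $\sigma_0=s\ge1$ with increments in $[0,1]$ satisfies
$$\sum_{j=1}^m\Big(1-\frac{\sigma_{j-1}}{\sigma_j}\Big)\le\sum_{j=1}^m\frac1{s+j}.$$
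This is trivial for $m=0$. By induction, the left side is at most $g(\sigma_1)$, where $g(z)=1-s/z+\sum_{j=1}^{m-1}1/(z+j)$. The right side is $g(s+1)$, so it suffices to show that $g$ increases on $[s,s+1]$.

Let $\psi(z)=\sum_{j=1}^4z^2/(z+j)^2$, an increasing function. We have $\psi(2)=\frac49+\frac14+\frac4{25}+\frac19<1$. For $z\ge2$,
$$\psi'(z)=\sum_{j=1}^4\frac{2jz}{(z+j)^3}\le\sum_{j=1}^4\frac1{2(z+j)}<1 .$$
Thus $\psi(s+1)<s$, and $z^2g'(z)\ge s-\psi(s+1)>0$ on $[s,s+1]$. This proves the claim. Taking $s=1$ and $m=K-1$ in the first inequality of (5) gives $q(G)\le H_K$, which matches Proposition 1.

*Lower bounds.* Take $a_1=1$ and any $a_2,\dots,a_K\in(0,1]$. Now let $s_t=a_1+\dots+a_t$ and $\pi_t=a_t/s_t$. Since $1\le s_t\le K$, condition (1) holds. In a row group with largest column index $t$, the standalone costs sum to at most $s_t$. Hence Lemma 3 gives $\rho_K^{\rm pp}\ge\sum_ta_t/s_t$.

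First take $a_2=x$ and all other $a_t=1$. At $x=1$ the sum equals $H_K$, and its derivative is $\frac14-\sum_{t=3}^Kt^{-2}$. This is negative for $K\ge7$, so a slightly smaller $x$ gives a sum above $H_K$.

Next take $a_{t+1}=\min\{1,s_t/\sqrt K\}$. Then $x_t=a_{t+1}/s_t\le K^{-1/2}$, and
$$\sum_{t=1}^K\frac{a_t}{s_t}=1+\sum_{t=1}^{K-1}\frac{x_t}{1+x_t}\ge1+\frac{\sum_{t<K}\ln(1+x_t)}{1+K^{-1/2}}=1+\frac{\ln s_K}{1+K^{-1/2}} .$$
Whenever $a_{t+1}<1$, we have $s_t<\sqrt K$ and $s_{t+1}=(1+K^{-1/2})s_t$. This happens $O(\sqrt K\log K)$ times. Therefore $s_K\ge K-O(\sqrt K\log K)$, and the stated bound follows. ∎

### C. Segment-Based Cost-Sharing: Upper Bounds

**Lemma 4.** *Under segment-based cost-sharing, every sharable $S$ satisfies $q(S)\le\frac{|S|+1}2\,c(S)$.*

*Proof.* We use induction on $n=|S|$. The case $n=1$ is $q_i\le c_i$. Since $S$ does not block, some member $i$ has $q_i\le p_i(S)$. Let $x$ be the cost of the traversals on which $i$ is alone, so that $q_i\le x+(c(S)-x)/2$. By Lemma 1 and induction, $q(S\setminus\{i\})\le\frac n2(c(S)-x)$. Add the two bounds. ∎

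For $x>0$, define
$$y(x)=\max\{2,\log_2(16x)\},\qquad \varphi(x)=3\,y(x)\ln y(x),\qquad F(x)=x\varphi(x).$$
Since $\varphi$ is nondecreasing, $\sum_jF(x_j)\le F(x)$ whenever $\sum_jx_j\le x$.

**Lemma 5.** *Under segment-based cost-sharing, let $S$ be sharable with $q_i>\delta>0$ for all $i\in S$. Then $|S|\le F(c(S)/\delta)$.*

*Proof.* Scale costs so that $\delta=1$, and let $S$ be a smallest counterexample. Put $z=c(S)$. For $i\in S$ we have $z\ge c_i\ge q_i>1$. Parametrize $r(S)$ by accumulated cost $x\in[0,z]$, and let $n(x)\ge1$ be the number of members on board. We ignore the finitely many values of $x$ at ends of traversals. Since $S$ does not block, some member pays more than $1$ in $S$. Hence
$$\int_0^z\frac{dx}{n(x)}>1. \tag{6}$$

A member who is not on board at $x$ travels entirely before $x$ or entirely after it. By Lemma 1, these two sets split into sharable groups of total cost at most $x$ and $z-x$, respectively. All these groups are smaller than $S$, so
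$$F(z)<|S|\le n(x)+F(x)+F(z-x).$$
Writing $\xi=\min\{x,z-x\}$, we deduce that $n(x)>\xi\,(\varphi(z)-\varphi(\xi))$.

Let $Y=y(z)>4$. For $\xi\ge\frac14$, we have $y(\xi)=\log_2(16\xi)\in[2,Y-1]$ and $\varphi(z)-\varphi(\xi)\ge3(Y-y(\xi))\ln Y$. For $\xi<\frac14$ we use $n(x)\ge1$. It follows that
$$\int_0^z\frac{dx}{n(x)}\le\frac12+\frac2{3\ln Y}\int_{1/4}^{z/2}\frac{d\xi}{\xi\,(Y-y(\xi))}=\frac12+\frac{2\ln2}3\cdot\frac{\ln(Y-2)}{\ln Y}<1 .$$
This contradicts (6). ∎

*Proof of the upper bounds in Theorem 4.* Lemma 4 gives the bound $(K+1)/2$. Now let $c(G)=1$ and $\ell=\lceil\log_2K\rceil$. The members of $G$ with $q_i\le2^{-\ell}$ pay at most $1$ in total. For $1\le a\le\ell$, Lemmas 1 and 5 show that at most $F(2^a)$ members have $2^{-a}<q_i\le2^{1-a}$. Therefore
$$q(G)\le1+6\sum_{a=1}^{\ell}(a+4)\ln(a+4)=O(\log^2K\log\log K).\qquad∎$$

### D. Segment-Based Cost-Sharing: Lower Bound

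We build a network in which the cheapest ride of every group keeps a member of least standalone cost on board from start to finish. She then pays more than she would alone.

*Proof of the lower bound in Theorem 4.* Let $K\ge16$, $L=\lfloor\frac14\log_2K\rfloor$ and $\gamma=(H_{L+1}-1)/9$.

*Step 1: Commuters.* A *type* is a pair of integers $(a,b)$ with $1\le a\le L$ and $2L<b\le3L$. Give the types distinct offsets $o_{ab}\in[0,1)$. For each type and each integer $0\le k<2^{3L-a}$, create a commuter $i$ with
$$x_i=o_{ab}+k2^a,\qquad y_i=x_i+2^b,\qquad w_i=\gamma2^a .$$
The $x_i$ are pairwise distinct, and so are the $y_i$. All of them lie in $[0,2^{3L+1}]$, and $w_i<y_i-x_i$. There are fewer than $L2^{3L}\le K$ commuters, and
$$\sum_iw_i=\gamma L^22^{3L}. \tag{7}$$
Number the commuters $1,2,\dots$ in order of nonincreasing $a$.

*Step 2: Network.* The *trunk* has a node for each number among the $x_i$ and $y_i$. Each trunk node has a segment to the next larger one, whose cost is their difference. Let $\varepsilon_i=3i\eta$, where $\eta>0$ is so small that every trunk segment costs more than $2\eta$, and $2\eta+2\sum_i\varepsilon_i\le1$. Each commuter $i$ has her own nodes $v_i^{\rm s}$ and $v_i^{\rm d}$, with the following segments:

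- *tolls* $x_i\to v_i^{\rm s}$ and $v_i^{\rm d}\to y_i$, each of cost $\varepsilon_i$;
- free segments $v_i^{\rm s}\to x_i$ and $y_i\to v_i^{\rm d}$;
- *jumps* of cost $\eta$, from $v_i^{\rm s}$ to every trunk node below $x_i$, and from every trunk node above $y_i$ to $v_i^{\rm d}$;
- a *direct segment* $v_i^{\rm s}\to v_i^{\rm d}$ of cost $w_i$.

All time windows are $[0,1]$. Direct segments take time $1$. All other segments take a positive time, small enough for the rides $r_0$ in Step 3 to be feasible. Thus a ride that uses a direct segment uses nothing else and serves only one commuter.

Define the *level* of a trunk node to be its value. Give $v_i^{\rm s}$ level $x_i$ and $v_i^{\rm d}$ level $y_i$. Apart from direct segments, only trunk segments raise the level and only jumps lower it. Since $w_i<y_i-x_i$, it follows that $c_i=w_i$.

*Step 3: Cheapest rides.* Let $S$ be any set of at least two commuters. Put $X=\min_{i\in S}x_i$, $Y=\max_{i\in S}y_i$ and $j=\max S$. We claim that every cheapest ride for $S$ has the following properties:

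- it traverses each trunk segment in $[X,Y]$ once;
- commuter $j$ is on board throughout;
- any other member $i$ is on board on trunk segments only within $[x_i,y_i]$.

Consider the ride $r_0$ that goes from $v_j^{\rm s}$ to $X$, follows the trunk to $Y$, and ends at $v_j^{\rm d}$. It serves each other member by the detours $x_i\to v_i^{\rm s}\to x_i$ and $y_i\to v_i^{\rm d}\to y_i$. Its cost is
$$C_0=Y-X+2\sum_{i\in S\setminus\{j\}}\varepsilon_i+J\eta,\qquad J=\mathbf 1[x_j>X]+\mathbf 1[y_j<Y]. \tag{8}$$

Every ride for $S$ uses every trunk segment in $[X,Y]$. Otherwise, since it visits levels on both sides of the omitted segment, it must cross from the upper side to the lower side and never return. Nobody can be on board at that crossing, because $x_i<y_i$ for all $i$. This violates Definition 1.

Let $i'$ and $i''$ be members on board on the first and last traversal, respectively. The ride must use the toll into $v_i^{\rm s}$ for every member $i\ne i'$, and the toll out of $v_i^{\rm d}$ for every member $i\ne i''$. These compulsory trunk and toll traversals cost
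$$C_0-J\eta+(\varepsilon_j-\varepsilon_{i'})+(\varepsilon_j-\varepsilon_{i''}).$$
Every trunk segment, every toll and every nonzero difference $\varepsilon_j-\varepsilon_i$ with $i\in S$ exceeds $2\eta\ge J\eta$. Hence a cheapest ride has $i'=i''=j$, no further trunk or toll traversals, and at most $J$ jumps. In particular, $j$ is on board throughout.

The trunk segment entering $Y$ cannot be traversed before the one leaving $X$. Otherwise the ride would climb from $x_j$ to $Y$, and later from $X$ to $y_j$, using the trunk segment leaving $x_j$ twice. If $x_j>X$, a jump must precede the trunk segment leaving $X$. If $y_j<Y$, a jump must follow the trunk segment entering $Y$. This accounts for all $J$ jumps, so the ride sweeps from $X$ to $Y$ without lowering its level.

Before the sweep, the ride visits only the levels $x_j$ and $X$. After it, the ride visits only $Y$ and $y_j$. No other member has $x_i=x_j$ or $y_i=y_j$, and the claim follows.

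*Step 4: The payment of $j$.* Let $a$ be the smallest first coordinate and $b$ the largest second coordinate among the types in $S$. Then $c_j=\gamma2^a$ and $Y-X\ge2^b$. Fix $1\le k\le L$, let $D=2^{b-k}>2^L$, and consider a trunk position $x\in(X+D,X+2D]$.

Suppose a member $i$ of type $(a',b')$ has $x\in[x_i,y_i]$. Then $x_i$ lies in $[\max\{X,x-2^{b'}\},x]$, an interval of length at most $\min\{2D,2^{b'}\}$. This minimum is at least the spacing $2^{a'}$ of that type. Hence there are at most $2^{1-a'}\min\{2D,2^{b'}\}$ such members. By Step 3, the number on board at $x$, including $j$, is at most
$$1+\sum_{a'\ge a}2^{1-a'}\sum_{b'\le b}\min\{2D,2^{b'}\}\le1+2^{2-a}\cdot2D(k+1)<9(k+1)D\,2^{-a}.$$
The stretch $(X+D,X+2D]$ costs $D$, so $j$ pays more than $2^a/(9(k+1))$ for it. The $L$ stretches are disjoint, and therefore
$$p_j(S)>\frac{2^a}9\sum_{k=1}^L\frac1{k+1}=\gamma2^a=c_j .$$

*Step 5: The ratio.* Every group of two or more contains a member who strictly prefers to travel alone. Hence the assignment into singletons is the unique stable assignment, and its cost is given by (7). By (8), all commuters can share one ride of cost at most $2^{3L+1}+1\le3\cdot2^{3L}$. We conclude that
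$$\rho_K^{\rm sb}\ge\frac{\gamma L^2}3=\Omega(\log^2K\log\log K).\qquad∎$$
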